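\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\oX}{\overline{X}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\oPi}{\overline{\Pi}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\sloppy

\title{A Chain-Rule Proof of the Security Conditions for Three-Party
Computation with One Corrupted Party}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Perfectly secure three-party computation is considered in which two
parties hold discrete inputs, the third must learn a function of them,
and at most one party deviates from the protocol. Wang, Ishwar, and Rane
showed that simulation-based security in this setting is equivalent to a
list of information-theoretic conditions. A simpler proof of their
theorem is given. It compares two factorizations of one joint
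distribution, and this yields necessity and sufficiency together for
every choice of corrupted party. A short, independent proof is also given
that their protocol for the Hamming distance of finite-field sequences is
secure against one active or one passive party.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Secure multiparty computation lets parties who do not trust each other
evaluate a function while keeping their data private. When a party may
behave arbitrarily (the active behavioral model), security is defined by
comparison with an ideal model in which a trusted genie does the
computing: whatever an attack on the protocol achieves must also be
achievable against the genie~\cite{Goldreich}. This paper concerns
perfect security for three parties joined by private, authenticated,
error-free pairwise links. Alice holds $X$, Bob holds $Y$, Charlie is to
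learn $f(X,Y)$, and at most one of them is corrupted. All alphabets are
discrete.

It is useful to have a test for security that mentions only the actual
execution. Cr\'epeau, Savvides, Schaffner, and Wullschleger~\cite{CSSW}
found one for two parties, in terms of conditional mutual information.
Versions for statistical security and for quantum protocols appear
in~\cite{CW} and~\cite{FS}. The main theorem of Wang, Ishwar, and
Rane~\cite[Theorem~1]{WIR} is the corresponding characterization for the
three-party problem above. Their proof, the only earlier one of this
statement that we know, treats necessity and sufficiency separately and
divides each according to who is corrupted. For necessity it transports
a substituted input from the ideal model to the real one. For sufficiency
it builds ideal attacks and computes their output distributions.

We replace these arguments by one comparison. An ideal execution has a
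distribution that is a product with one factor per party. By the chain
rule, so does any distribution of the same variables. The two products are
equal exactly when their factors are, and the resulting three
requirements are the conditions of the theorem. Every step is an
equivalence, no output distribution has to be computed, and the four
cases of the theorem appear only in a final substitution.

The results proved here are those of~\cite{WIR}, and the tools are
standard; only the proofs are offered as a contribution. Matching factors
is the usual way to describe a Bayesian network by conditional
independences~\cite{Pearl}. The reading of ``there exists a random
variable'' as a statement about marginals is spelled out
in~\cite[Section~2]{FS}. The link between a simulator and a conditional
independence underlies~\cite{CSSW,WIR}, and has recently been used for
probing security by Kura and Takashima~\cite{KT}.

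In Section~\ref{sec:cond}, we recall the model and prove the
characterization. In Section~\ref{sec:ham}, we reprove the other two
theorems of~\cite{WIR}, which state that a protocol for Hamming distance
over a finite field is secure against one active party and against one
passive party. Describing that protocol by a random isometry removes the
Markov chain lemmas, the entropy calculation, and the appeal to the
characterization. We do not revisit the attacks on the BGW protocol
in~\cite[Section~IV]{WIR}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Information-Theoretic Conditions from the Chain Rule}
\label{sec:cond}

We begin with the definitions of~\cite{WIR}, continue with the
characterization and its proof, and end with the definition of passive
security that is needed in Section~\ref{sec:ham}. As in the proof
in~\cite{WIR}, distributions are probability mass functions; alphabets
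may be finite or countably infinite.

Only one property of mutual information enters the proof of the
characterization. If $K$ is a function of $S$, then $I(T;S|K)$ is the
average divergence of $P_{T|S}$ from $P_{T|K}$. A divergence vanishes
exactly when its arguments are equal~\cite{CT}, so on the support of $S$,
\begin{equation}\label{eqn:fact}
I(T;S|K)=0 \iff P_{T|S} \text{ depends only on } K.
\end{equation}

\subsection{Real and Ideal Models}

A real model protocol $\Pi=(A,B,C)$ consists of interactive algorithms
for Alice, Bob, and Charlie, each with its own independent randomness.
Run on inputs $X\in\mathcal{X}$ and $Y\in\mathcal{Y}$, they produce the
outputs $U$, $V$, and $W$, in that order. An empty output is written
$\emptyset$.

An ideal model protocol consists of three channels
$(\alpha,\beta,\gamma)$. Alice applies $\alpha$ to her input to obtain an
output $u$ and a value $\overline{x}\in\mathcal{X}$ for the genie. Bob
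applies $\beta$ to his input to obtain $v$ and
$\overline{y}\in\mathcal{Y}$. The genie hands
$f(\overline{x},\overline{y})$ to Charlie, who applies $\gamma$ to obtain
$w$. (The genie's replacement of a missing or invalid value by a default
is absorbed into $\alpha$ and $\beta$.) The channels act independently,
so an ideal execution has the distribution
\begin{equation}\label{eqn:ideal}
P_{X,Y}(x,y)\,\alpha(u,\overline{x}|x)\,\beta(v,\overline{y}|y)\,
\gamma(w|f(\overline{x},\overline{y})).
\end{equation}

\begin{defn}[Honesty in the Ideal Model]
Alice is honest if $\alpha$ is the deterministic channel
$x\mapsto(\emptyset,x)$, Bob is honest if $\beta$ is
$y\mapsto(\emptyset,y)$, and Charlie is honest if $\gamma$ is the
identity.
\end{defn}

\begin{defn}[Admissible Deviation]
An admissible deviation $\oPi$ of $\Pi$ is obtained by changing the
algorithm of at most one party. The parties whose algorithms are
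unchanged are honest in $\oPi$.
\end{defn}

\begin{defn}[Active Security]\label{def:active}
The protocol $\Pi$ securely computes $f$ under the active behavioral
model if each admissible deviation $\oPi$ and input distribution
$P_{X,Y}$ admit a \emph{simulation}. This is an ideal model protocol in
which the honest parties of $\oPi$ are again honest, and whose outputs
$(U_I,V_I,W_I)$ match the outputs $(U,V,W)$ of $\oPi$:
\begin{equation}\label{eqn:sim}
P_{U_I,V_I,W_I|X,Y}=P_{U,V,W|X,Y}.
\end{equation}
\end{defn}

We read (\ref{eqn:sim}) on the support of $P_{X,Y}$. Requiring it at
every input pair would define the same notion, because a simulation for
one distribution of full support satisfies (\ref{eqn:sim}) everywhere and
thus serves for all distributions.

\subsection{Conditions for the Active Behavioral Model}

In the following theorem, as in~\cite{WIR}, the existence of a random
variable means the existence of a joint distribution of it with
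$(X,Y,U,V,W)$ that leaves the distribution of these five unchanged.

\begin{thm}[Wang, Ishwar, and Rane]\label{thm:main}
Let the alphabets be discrete. A protocol $\Pi$ securely computes $f$
under the active behavioral model exactly when the outputs $(U,V,W)$ of
each admissible deviation $\oPi$, under each input distribution
$P_{X,Y}$, have the following properties.
\begin{itemize}
\item {\em (Correctness)} When all parties are honest,
\begin{equation}\label{eqn:corr}
\Pr[(U,V,W)=(\emptyset,\emptyset,f(X,Y))]=1.
\end{equation}
\item {\em (Security against Alice)} When Bob and Charlie are honest,
some $\mathcal{X}$-valued random variable $\oX$ satisfies
\begin{equation}\label{eqn:alice}
\begin{gathered}
I(U,\oX;Y|X)=0,\\
\Pr[(V,W)=(\emptyset,f(\oX,Y))]=1.
\end{gathered}
\end{equation}
\item {\em (Security against Bob)} When Alice and Charlie are honest,
some $\mathcal{Y}$-valued random variable $\oY$ satisfies
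\begin{equation}\label{eqn:bob}
\begin{gathered}
I(V,\oY;X|Y)=0,\\
\Pr[(U,W)=(\emptyset,f(X,\oY))]=1.
\end{gathered}
\end{equation}
\item {\em (Security against Charlie)} When Alice and Bob are honest,
\begin{equation}\label{eqn:charlie}
\begin{gathered}
I(W;X,Y|f(X,Y))=0,\\
\Pr[(U,V)=(\emptyset,\emptyset)]=1.
\end{gathered}
\end{equation}
\end{itemize}
\end{thm}

\begin{IEEEproof}
Fix $\oPi$ and $P_{X,Y}$. Call a distribution of $(X,Y,U,\oX,V,\oY,W)$ an
\emph{extension} if its $(X,Y,U,V,W)$-marginal is that of the real
execution. Then (\ref{eqn:sim}) says precisely that (\ref{eqn:ideal}) is
an extension. By the chain rule, every extension can be written as
\[
P_{X,Y}\;P_{U,\oX|X,Y}\;P_{V,\oY|X,Y,U,\oX}\;P_{W|X,Y,U,\oX,V,\oY}.
\]
A distribution and its successive conditionals determine each other.
Hence this product equals (\ref{eqn:ideal}) if and only if its last three
factors agree with those of (\ref{eqn:ideal}) on all conditioning events
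of positive probability.

The channel of an honest party is prescribed and deterministic, so
agreement with it is an almost sure equation. The channel of a deviating
party may be chosen freely, so agreement is possible exactly when the
factor depends only on that channel's input. By (\ref{eqn:fact}), this
means that a conditional mutual information is zero. Thus a simulation
exists if and only if some extension satisfies the applicable entry in
each row below.
\begin{center}
\footnotesize
\setlength{\tabcolsep}{2.5pt}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
 & honest & deviating\\ \hline
Alice & $(U,\oX)=(\emptyset,X)$ & $I(U,\oX;Y|X)=0$\\
Bob & $(V,\oY)=(\emptyset,Y)$ & $I(V,\oY;X,U,\oX|Y)=0$\\
Charlie & $W=f(\oX,\oY)$ & $I(W;X,Y,U,\oX,V,\oY|f(\oX,\oY))=0$
\end{tabular}
\end{center}
Substitute $(\emptyset,X)$ for $(U,\oX)$ in the other rows if Alice is
honest, and $(\emptyset,Y)$ for $(V,\oY)$ if Bob is honest. After
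constants and repeated variables are deleted from the information terms,
the applicable entries read (\ref{eqn:corr}) if nobody deviates,
(\ref{eqn:alice}) if Alice does, (\ref{eqn:bob}) if Bob does, and
(\ref{eqn:charlie}) if Charlie does. When nobody deviates the theorem also
lists (\ref{eqn:alice})--(\ref{eqn:charlie}), but these follow from
(\ref{eqn:corr}) with $\oX=X$ and $\oY=Y$.
\end{IEEEproof}

\subsection{Conditions for the Passive Behavioral Model}

A passive party runs its prescribed algorithm and then examines its view,
that is, its randomness, its computations, and the messages it has sent
and received. Let $M_1$, $M_2$, and $M_3$ be the views of Alice, Bob, and
Charlie.

\begin{defn}[Passive Security]\label{def:passive}
The protocol $\Pi$ securely computes $f$ under the passive behavioral
model, without collusions, if for each $P_{X,Y}$ its honest execution
satisfies (\ref{eqn:corr}) and
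\begin{align*}
I(M_1;Y,f(X,Y)|X)&=0,\\
I(M_2;X,f(X,Y)|Y)&=0,\\
I(M_3;X,Y|f(X,Y))&=0.
\end{align*}
\end{defn}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Security of the Protocol for Hamming Distance}\label{sec:ham}

Let $\F$ be a finite field, let $\mathcal{X}=\mathcal{Y}=\F^n$, and take
$f$ to be the Hamming distance $d(x,y):=|\{i:x_i\neq y_i\}|$.%
\footnote{The formula printed in~\cite{WIR} counts the agreeing
positions. The protocol there counts the differing ones, as intended.}
For $r\in\F^n$, $z\in(\F\setminus\{0\})^n$, and a permutation $\pi$ of
the $n$ positions, define
\[
g_{r,z,\pi}(x):=\pi(z\otimes(x-r)),
\]
where $\otimes$ is the element-wise product. In this notation, protocol
{\bf HamDist} of~\cite{WIR} has the following steps.
\begin{enumerate}
\item Alice draws a triple $(r,z,\pi)$ uniformly, independently of the
inputs, and passes it to Bob. Write $G$ for the random map $g_{r,z,\pi}$.
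\item Charlie receives $a:=G(X)$ from Alice and $b:=-G(Y)$ from Bob.
\item Charlie outputs the Hamming weight of $a+b$, which is $d(a,-b)$.
Alice and Bob output nothing.
\end{enumerate}
An honest party ignores unexpected messages and replaces missing or
malformed ones by fixed valid defaults. Below, the message of a deviating
party always means its value after this replacement.

Once the triple is shared, {\bf HamDist} is a private simultaneous
messages protocol in the model of Feige, Kilian, and Naor~\cite{FKN}.
Masking by a random group element is a familiar technique in that model.
In particular, Hiwatashi and Eriguchi~\cite{HE} use permutation groups to
characterize the functions that can be computed with messages drawn from
the input domains. The symmetry needed here is the classical
distance-transitivity of Hamming space~\cite{BCN}, which we verify within
the following lemma. Let $e_k\in\F^n$ consist of $k$ ones followed by
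zeros.

\begin{lem}\label{lem:iso}
Each $g_{r,z,\pi}$ is a bijection of $\F^n$ that preserves $d$. If
$d(x,y)=k$, then $(G(x),G(y))$ has the same distribution as
$(G(0),G(e_k))$.
\end{lem}

\begin{IEEEproof}
Translations, nonzero scalings of coordinates, and permutations of
positions are bijections that preserve $d$, which gives the first claim.

The maps $g_{r,z,\pi}$ are exactly the affine maps whose matrix has one
nonzero entry in each row and column, so they form a group. The matrix of
such a map determines $(z,\pi)$, and $r$ is the preimage of $0$. Hence
$G$ is uniform on this group. Choose $h$ in the group with $h(x)=0$ and
$h(y)=e_k$: subtract $x$, scale the $k$ nonzero entries of $y-x$ to one,
and move them to the front. Then $G\circ h$ is also uniform on the group,
and it takes $(x,y)$ to $(G(0),G(e_k))$.
\end{IEEEproof}

\begin{thm}[Wang, Ishwar, and Rane]
For every finite field $\F$ and every $n$, {\bf HamDist} securely computes
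$d$ under the active behavioral model with at most one deviating party.
\end{thm}

\begin{IEEEproof}
We give the simulations required by Definition~\ref{def:active}, and
check them at an arbitrary input pair $(x,y)$. An honest Alice or Bob has
empty output in both models.

{\em (Correctness)} Charlie outputs $d(G(x),G(y))=d(x,y)$.

{\em (Security against Alice)} Alice receives nothing, so her ideal
counterpart can run her algorithm on $x$ alone. This yields an output
$u$, a map $g$ meant for Bob, and a sequence $a$ meant for Charlie. She
outputs $u$ and submits $g^{-1}(a)$. The genie delivers
$d(g^{-1}(a),y)=d(a,g(y))$, which is Charlie's real output for the same
$(u,g,a)$.

{\em (Security against Bob)} Bob receives only the random triple, so his
ideal counterpart can draw it himself and run Bob's algorithm on it and
$y$. This yields an output $v$ and a sequence $b$. He outputs $v$ and
submits $G^{-1}(-b)$. The genie delivers $d(x,G^{-1}(-b))=d(G(x),-b)$,
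which is Charlie's real output for the same $(v,G,b)$.

{\em (Security against Charlie)} Whatever he does, Charlie receives only
$(G(x),-G(y))$. His ideal counterpart learns $k=d(x,y)$, draws $G$
himself, and runs Charlie's algorithm on $(G(0),-G(e_k))$. By
Lemma~\ref{lem:iso}, the two pairs have the same distribution.
\end{IEEEproof}

The same lemma settles the passive model.

\begin{thm}[Wang, Ishwar, and Rane]
For every finite field $\F$ and every $n$, {\bf HamDist} securely computes
$d$ under the passive behavioral model without collusions.
\end{thm}

\begin{IEEEproof}
{\em (Correctness)} This was checked above.

{\em (Privacy against Alice and Bob)} Each of their views is a function
of the party's own input and the random triple, and the triple is
independent of $(X,Y)$. This gives the first two information conditions
of Definition~\ref{def:passive}.

{\em (Privacy against Charlie)} His view is a function of $(G(X),G(Y))$.
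By Lemma~\ref{lem:iso}, its distribution given $(X,Y)$ depends only on
$d(X,Y)$, so (\ref{eqn:fact}) gives the third condition.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
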